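# Sharp Series Bounds for the Bayesian Bootstrap of Empirical Processes with a Square Integrable Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\mathscr F$ be a countable class of functions with a square integrable envelope, whose graphs have polynomial discrimination. Let $\Delta_n$ be the Wasserstein distance, for the uniform norm, between the conditional law of the Bayesian bootstrapped empirical process and the law of the empirical process. For bounded nondecreasing $\varphi$ with $\varphi(0)=0$, the series $\sum\varphi(\Delta_n)/n$ converges almost surely for all such classes and distributions if and only if $\int_0^1\varphi(t)t^{-3}\mathrm dt<\infty$. When the observation with the largest envelope is deleted, the criterion becomes $\varphi(t)=O(t^2)$, and no estimator admits a weaker one. The upper bounds extend to classes with an integrable uniform entropy bound, and integrability cannot be relaxed.

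**Keywords:** Bayesian bootstrap; empirical process; integral test; trimming; minimax lower bound

## 1 Introduction

The Bayesian bootstrap of Rubin[1] replaces the masses $1/n$ of the empirical measure by Dirichlet weights. Lo[2] proves its consistency for distribution functions. Zhang and Lin[3] treat classes of functions whose graphs have polynomial discrimination and whose envelope $F$ satisfies only $PF^2<\infty$. They show that the Bayesian bootstrapped empirical process (BBEP) has almost surely the same limit as the empirical process, and conclude that the first can simulate the second. Præstgaard and Wellner[4] give this limit theorem for Donsker classes and exchangeable weights. We ask how accurate the simulation must be when no further moment is assumed.

The error bounds known to us for bootstrapped processes need more moments. Ray and van der Vaart[5] give coupling inequalities for distribution functions on the line. Chernozhukov et al[6] treat suprema when $F$ has at least four moments. Cattaneo et al[7] obtain polynomial coupling rates over VC-type classes with a sub-Weibull envelope. Under $PF^2<\infty$ alone there is no universal rate in $n$ (see the final Remark).

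For real sums, a classical substitute for a rate is a series with weights $1/n$. Friedman et al[8] prove that finite variance makes the errors of a normal approximation with truncated variance summable in this sense. Heyde[9] finds the moments needed when the true variance is used. Hall[10] studies rates for the bootstrap of a real mean.

We determine which series of this kind always converge for the BBEP. The sum of the squared errors can diverge. It converges once a single observation is deleted, and no estimator can guarantee more. We also find the entropy condition behind these bounds. It is $\int_0^1H<\infty$ for the uniform entropy $H$, whereas the limit theorem needs only $\int_0^1\sqrt H<\infty$. We have not found these statements in the literature.

Several ideas are borrowed. Deleting extreme terms to improve a strong limit theorem goes back at least to Mori[11]. Theorem 1 has the form of the jump inequalities of ergodic theory[12]. Lemma 2 combines the finite net method of Dudley and Philipp[13] with the squared weights used in [3]. Lemma 5 uses Le Cam's comparison of two indistinguishable distributions. Section 2 states four theorems, and Section 3 proves them.

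## 2 Main results

Let $\boldsymbol X=(X_1,X_2,\dots)$ be i.i.d. in $\mathbf R^d$ with law $P$ and empirical measures $P_n$. Let $y_1,y_2,\dots$ be independent standard exponential variables, independent of $\boldsymbol X$, and put $V_i=y_i/\sum_{j\le n}y_j$. The empirical process and the BBEP are
$$G_nf=\sqrt n\,(P_nf-Pf),\qquad D_nf=\sqrt n\Big(\sum_{i\le n}V_if(X_i)-P_nf\Big),\qquad f\in\mathscr F .$$
Let $F$ be an envelope of $\mathscr F$. Write $D_n'$ for the BBEP of the $n-1$ observations left after deleting the first one at which $F(X_i)$, $i\le n$, is largest. Series in $n$ start at $n=2$. The uniform norm over $\mathscr F$ is $\|\cdot\|$, and $\mathrm E_X$, $\mathcal L_X$ denote expectation and law given the sample.

For laws $\mu,\nu$ on $\mathbf R^{\mathscr F}$, let $W(\mu,\nu)=\sup|\mu h-\nu h|$. The supremum is over bounded functions $h$ of finitely many coordinates that are 1-Lipschitz for $\|\cdot\|$. This is the Wasserstein distance in its dual form.

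**Definition 1** The errors of the BBEP and of the trimmed BBEP are
$$\Delta_n=W(\mathcal L_X(D_n),\mathcal L(G_n)),\qquad \Delta_n'=W(\mathcal L_X(D_n'),\mathcal L(G_n)).$$
An *estimator* is any sequence of laws $\hat\mu_n$ on $\mathbf R^{\mathscr F}$ depending measurably on $X_1,\dots,X_n$. It may use $\mathscr F$ and $F$, but not $P$. Its error is $\hat\Delta_n=W(\hat\mu_n,\mathcal L(G_n))$.

**Definition 2** A *gauge* is a nondecreasing $\varphi:[0,\infty]\to[0,1]$ with $\varphi(0)=0$. An *entropy bound* for $\mathscr F$ is a nonincreasing $H:(0,1]\to[0,\infty)$ such that
$$\log N_2(u\|F\|_Q,Q,\mathscr F)\le H(u),\qquad 0<u\le1,$$
for every probability $Q$ with $\|F\|_Q^2=QF^2<\infty$. Here $N_2$ is the covering number in $L^2(Q)$.

**Condition 1** $\mathscr F$ is a countable class of Borel functions with a Borel envelope $0<F<\infty$, and $PF^2<\infty$.

**Condition 2** The graphs of the members of $\mathscr F$ have polynomial discrimination.

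**Condition 3** $\mathscr F$ has an entropy bound $H$ with $\int_0^1H(u)\,\mathrm du<\infty$.

Conditions 1 and 2 are those of [3], with countability in place of permissibility. By Lemma II.36 of Pollard[14], Condition 2 gives an entropy bound of order $\log(2/u)$, so it implies Condition 3.

**Theorem 1** Under Conditions 1 and 3 there is a constant $C$, depending only on $H$, such that
$$1)\ \ \sum_n\frac{\Pr(\Delta_n\ge\varepsilon)}n\le\frac{C\,PF^2}{\varepsilon^2}\ \text{ for all }\varepsilon>0;\qquad 2)\ \ \sum_n\frac{\mathrm E(\Delta_n')^2}n\le C\,PF^2 .$$

**Theorem 2** Let $\varphi$ be a gauge.

1) If $\int_0^1\varphi(t)t^{-3}\mathrm dt<\infty$, then $\sum\varphi(\Delta_n)/n<\infty$ a.s. under Conditions 1 and 3.

2) If the integral diverges, there are $P$ and $\mathscr F$ satisfying Conditions 1 and 2 for which
$$\sum_n\frac1n\,\varphi\Big(\big|\mathrm E_X\|D_n\|-\mathrm E\|G_n\|\big|\Big)=\infty\quad\text{a.s.}$$
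In particular $\sum\varphi(\Delta_n)/n=\infty$ a.s.

**Theorem 3** Let $\varphi$ be a gauge.

1) If $\varphi(t)=O(t^2)$ as $t\to0$, then $\sum\varphi(\Delta_n')/n<\infty$ a.s. under Conditions 1 and 3.

2) Otherwise there is a countable class satisfying Condition 2, with an envelope $F$, such that for every estimator some $P$ with $PF^2<\infty$ gives $\sum\varphi(\hat\Delta_n)/n=\infty$ a.s.

**Theorem 4** Let $H:(0,1]\to[0,\infty)$ be nonincreasing with $\int_0^1H=\infty$. There are a countable class with envelope $F$ and entropy bound $H(u)+2\log(1/u)$, and numbers $\varepsilon_r\to0$, with the following property. For every estimator, some $P$ with $PF^2<\infty$ gives
$$\varepsilon_r^2\sum_n\frac{1\{\hat\Delta_n\ge\varepsilon_r\}}n\to\infty\quad\text{a.s. as }r\to\infty .$$
Hence no estimator satisfies either bound of Theorem 1 on this class.

For example, the gauge $\min(t^2,1)$ works for the trimmed BBEP and fails for the BBEP, even for the mean of the supremum. Theorem 4 applies to $H(u)=1/u$, for which the almost sure limit theorem still holds by [4].

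## 3 Lemmas and proofs of the main results

We write $W(Z,Z')$ for the distance between the laws of two processes. Laws of processes built from the $y_i$ are taken given the sample, and other laws are unconditional. The distance is subadditive over sums of independent terms, and
$$\big|\mathrm E\|Z\|-\mathrm E\|Z'\|\big|\le W(Z,Z')\le \mathrm E\|Z-Z'\|.$$

In Lemmas 1–3 we assume Conditions 1 and 3, and $C$ depends only on $H$. Replace each $f$ by $f-Pf$ and $F$ by $3(F+\|F\|_P)$. This leaves $G_n,D_n,D_n'$ unchanged. Dividing the range of $Pf$ into intervals of length $u\|F\|_P$ shows that $H(u)+\log(3/u)$ is an entropy bound for the new class. Averaging this bound over $[u/2,u]$ gives a continuous integrable one. So we may assume that $Pf=0$, that $H\ge1$ is continuous, and that $H(0+)=\infty$.

Put $\sigma^2=PF^2$ and $J(\delta)=\int_0^\delta\sqrt H$. We use the maximal inequality of [15, Theorem 2.14.1]: for any countable class with envelope $F$ and entropy bound $H\ge1$,
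$$\big(\mathrm E\|G_n\|^2\big)^{1/2}\le C_0J(1)\|F\|_P ,\tag{1}$$
where $C_0$ is universal.

Let $\xi_i=y_i-1$, let $\Lambda$ be an independent Poisson variable of mean $n$, and set
$$M_nf=n^{-1/2}\sum_{i\le n}\xi_if(X_i),\qquad \Pi_nf=n^{-1/2}\Big(\sum_{i\le\Lambda}f(X_i)-nPf\Big).$$
Let $M_n'$ be $M_n$ without the term of the deleted observation. For a set $A$, put $M_n^Af=M_n(f1_A)$ and $\Pi_n^Af=\Pi_n(f1_A)$. The $L^2$ norm of a random variable is $\|\cdot\|_2$.

**Lemma 1** The variables $\mathrm E_X\|D_n-M_n\|$ and $\mathrm E_X\|D_n'-M_n'\|$ have $L^2$ norm at most $C\sigma n^{-1/2}$. Also $W(G_n,\Pi_n)\le C\sigma n^{-1/4}$.

**Proof** The mean $\bar y$ of $y_1,\dots,y_n$ is independent of $(V_i)$, and $\bar yD_n=M_n-\sqrt n(\bar y-1)P_n$. Hence $\mathrm E_X\|D_n\|\le\mathrm E_X\|M_n\|+\|P_n\|$ and
$$\mathrm E_X\|D_n-M_n\|\le n^{-1/2}\mathrm E_X\|M_n\|+2\|P_n\|.$$
Apply the same inequality to the trimmed sample, and note that $\mathrm E_X\|M_n'\|\le \mathrm E_X\|M_n\|$ by Jensen's inequality. This gives
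$$\mathrm E_X\|D_n'-M_n'\|\le C\Big(n^{-1/2}\mathrm E_X\|M_n\|+\|P_n\|+n^{-1}\max_{i\le n}F(X_i)\Big).$$
Now use (1) for $\mathscr F$ and for $\{\xi f\}$, together with $\mathrm E\max_{i\le n}F(X_i)^2\le n\sigma^2$. Finally, (1) applied given $\Lambda$ yields $\mathrm E\|G_n-\Pi_n\|\le C\sigma n^{-1/2}\mathrm E|\Lambda-n|^{1/2}$. ∎

**Lemma 2** Let $F_A=F1_A$ satisfy $PF_A^2\le\tau^2$ and $F_A\le\tau\sqrt{n/m}$, where $m\ge1$. Then for $0<\delta\le1$,
$$\|W(M_n^A,\Pi_n^A)\|_2\le C\tau\big(J(\delta)+e^{2H(\delta)}m^{-1/6}\big).$$

**Proof** Take $\tau=1$, so that $PF_A^4\le n/m$. The class of functions $g=f1_A$ has envelope $F_A$ and entropy bound $H$. Choose a $\delta$-net $g_1,\dots,g_K$ of it in $L^2(P)$ with $K\le e^{H(\delta)}$, and let $\pi g$ be a nearest net point to $g$. We treat both processes through
$$Tg=N^{-1/2}\sum_{i\le N}\big(\gamma_ig(X_i)-\mathrm E\gamma\,Pg\big).$$
If $N=n$ and $\gamma_i=\xi_i$, then $T=M_n$. If the $\gamma_i$ are $\sqrt{N/n}$ times independent Bernoulli variables of mean $n/N$, the finite dimensional laws of $T$ tend to those of $\Pi_n$ as $N\to\infty$. In both cases $\mathrm E\gamma^2=1$ and $\mathrm E\gamma^4/N\le9/n$.

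*Oscillation.* Put $Q=N^{-1}\sum\gamma_i^2\delta_{X_i}$ and $\rho^2=\sup_gQ(g-\pi g)^2$. The class $\{\gamma^2(g-g')^2\}$ has envelope $4\gamma^2F_A^2$ and entropy bound $2H(u/2)$. Thus (1) gives $\mathrm E\rho^2\le\delta^2+Cm^{-1/2}$.

At radius $v$ in $L^2(Q)$, the class $\{g-\pi g\}$ has entropy at most $H(\delta)+H(1\wedge v/\|F_A\|_Q)$. Symmetrization and Dudley's entropy inequality therefore give
$$\Big\|\sup_g|T(g-\pi g)|\Big\|_2\le C\Big\|\,\|F_A\|_QJ(\delta)+\rho\sqrt{H(\delta)}\Big\|_2\le C\big(J(\delta)+\sqrt{H(\delta)}\,m^{-1/4}\big).\tag{2}$$
By Fatou's lemma on finite subclasses, (2) also holds for $\Pi_n$.

*The net.* Let $\mathbf g=(g_1,\dots,g_K)$, and let $h$ be 1-Lipschitz for the Euclidean norm on $\mathbf R^K$. Its convolution $h_\eta$ with $\mathrm N(0,\eta^2I)$ is within $\eta\sqrt K$ of $h$. The second and third derivatives of $h_\eta$ have operator norms at most $C/\eta$ and $C/\eta^2$.

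By Lindeberg's method, replacing $M_n\mathbf g$ by $\mathrm N(0,P_n\mathbf{gg}^{\mathsf T})$ changes $\mathrm E_Xh_\eta$ by at most
$$C\eta^{-2}n^{-1/2}P_n|\mathbf g|^3\le C\eta^{-2}K^{3/2}m^{-1/2}P_nF_A^2 .$$
Letting $N\to\infty$ in the Bernoulli case gives the same statement for $\Pi_n\mathbf g$, with $P$ in place of $P_n$. By Gaussian interpolation, the two normal expectations differ by at most $C\eta^{-1}\sqrt K\,|(P_n-P)\mathbf{gg}^{\mathsf T}|_{\rm HS}$. This Hilbert–Schmidt norm has second moment at most $K^2/m$, and $\mathrm E(P_nF_A^2)^2\le2$.

These bounds are uniform in $h$. With $\eta=m^{-1/6}$ they give $\|W(M_n\mathbf g,\Pi_n\mathbf g)\|_2\le CK^{3/2}m^{-1/6}$. Adding (2) for the two processes finishes the proof. ∎

**Lemma 3** $\sum_n n^{-1}\mathrm E\,W(M_n',\Pi_n)^2\le C\sigma^2$.

**Proof** Enlarge each observation to a pair $(X_i,U_i)$, with $U_i$ uniform on $(0,1)$ and $F(X_i)=q(U_i)$ for a nonincreasing $q$. Conditioning on the $U_i$ as well does not change the law of $M_n'$. Set $q=0$ on $[1,\infty)$. For a random sequence write $[a_n]=(\sum n^{-1}\mathrm Ea_n^2)^{1/2}$, which is a norm. With $m_s=2^{2^s}$, partition the sample space into
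$$B=\{U\le2/n\},\qquad A_s=\{m_s/n<U\le m_{s+1}/n\},\quad s\ge0 .$$

Since $q$ is monotone, Lemma 2 applies to $A_s$ with $m=m_s/2$ and $\tau_{n,s}^2=\int_{m_s/(2n)}^{m_{s+1}/n}q^2$. Interchanging sum and integral gives
$$\sum_n\tau_{n,s}^2/n\le\sigma^2(1+\log 2m_s)\le C2^s\sigma^2 .$$
Let $\delta_s$ be the least $u$ with $H(u)\le H(1)+2^s/40$. Then $e^{2H(\delta_s)}m^{-1/6}\le Ce^{-2^s/20}$. The parts of either process on different $A_s$ are independent, so
$$\big[W(M_n^{B^c},\Pi_n^{B^c})\big]\le C\sigma\sum_s2^{s/2}\big(J(\delta_s)+e^{-2^s/20}\big).\tag{3}$$
If $u<\delta_s$, then $2^s<40H(u)$. Therefore
$$\sum_s2^{s/2}J(\delta_s)=\int_0^1\sqrt{H(u)}\sum_{s:\,\delta_s>u}2^{s/2}\,\mathrm du\le C\int_0^1H(u)\,\mathrm du ,$$
and (3) is at most $C\sigma$.

It remains to treat $B$. Let $\nu=\#\{i\le n:U_i\le2/n\}$, and let $U_{(2)}$ be the second smallest of $U_1,\dots,U_n$. Every retained observation has $F\le q(U_{(2)})$. If the deleted one lies outside $B$, it has $F\le q(2/n)$. Hence
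$$\mathrm E\|\Pi_n^B\|+\mathrm E_X\|M_n'-M_n^{B^c}\|\le3\sqrt n\int_0^{2/n}q+n^{-1/2}\nu\,q(U_{(2)}).\tag{4}$$
From $(\int_0^tq)^2\le2\sqrt t\int_0^tq(u)^2\sqrt u\,\mathrm du$ we get $\sum_n(\int_0^{2/n}q)^2\le8\sigma^2$. Given $U_{(2)}$, the count $\nu$ is stochastically at most $2+\mathrm{Bin}(n-2,2/n)$, whose second moment is bounded. Moreover
$$\sum_n\frac{\mathrm Eq(U_{(2)})^2}{n^2}=\int_0^1q(u)^2\sum_n\frac{n-1}n\,u(1-u)^{n-2}\,\mathrm du\le\sigma^2 .$$
So the right side of (4) has norm $[\,\cdot\,]$ at most $C\sigma$. ∎

We next build the classes for Theorems 3 and 4. Fix $\alpha_k>0$ with $\sum\alpha_k^2<\infty$, and $1\ge\beta_0\ge\beta_1\ge\cdots\to0$. Put $d_s=32^{2^s}$. For integers $l\ge2$ and $s\ge0$ with $2^{s+1}\le l$, let
$$I_{l,s}=\{k:2^s\le l-k<2^{s+1}\}.$$
A sample point consists of an integer $k\ge1$, called its *shell*, and a sign vector $(r_{l,s,j})_{j\le d_s^5}$ for each such pair $(l,s)$. This space is Borel isomorphic to $\mathbf R$. Define
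$$F=2^{k/2}\alpha_k,\qquad h_{l,s,j}=F\,1\{k\in I_{l,s}\}\,r_{l,s,j},\qquad \mathscr F_l=\Big\{\sum_{s:\,2^{s+1}\le l}\pm\beta_sh_{l,s,j_s}\Big\},$$
where all choices of signs and of indices $j_s$ are allowed. Let $\mathscr F=\{0\}\cup\bigcup_l\mathscr F_l$. For fixed $l$ the sets $I_{l,s}$ are disjoint, so $F$ is an envelope.

**Lemma 4** Let $0<u\le1$. If $\beta_0\le u/2$, then $N_2(u\|F\|_Q,Q,\mathscr F)=1$. Otherwise it is at most $u^{-2}\exp(40\cdot2^s)$, where $s$ is the largest index with $\beta_s>u/2$.

**Proof** In the first case $\{0\}$ is a net. In the second, at most $2^{s+2}u^{-2}$ values of $l$ satisfy
$$Q\big(F^21\{0<l-k<2^{s+1}\}\big)>u^2QF^2/2.$$
For every other $l$, all of $\mathscr F_l$ is within $u\|F\|_Q$ of $0$. Two members of any $\mathscr F_l$ whose terms of index at most $s$ agree differ by at most $uF$. The covering number is thus at most
$$1+2^{s+2}u^{-2}\prod_{i\le s}2d_i^5\le u^{-2}2^{52\cdot2^s}\le u^{-2}\exp(40\cdot2^s).\qquad∎$$

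For each $(l,s)$ let $\theta_{l,s}$ be a table of signs with $d_s^3$ rows and $d_s^5$ columns. The law $P_\theta$ is generated as follows. Draw independently a shell $k$ with probability $2^{-k}$, a fair sign, and a uniform row label for each table. If $k\in I_{l,s}$, the vector $r_{l,s}$ is the labelled row times the sign, and we say that this row is *read*. Otherwise $r_{l,s}=(1,\dots,1)$. Then $P_\theta h_{l,s,j}=0$ and $P_\theta F^2=\sum\alpha_k^2$.

Now let all entries of $\theta$ be independent fair signs, and sample $\boldsymbol X$ from $P_\theta$. By Fubini's theorem, an almost sure event in this joint model is almost sure under some $P_\theta$.

Call $s$ *light at $l$* if at most $d_s$ of the $X_i$, $i<2^{l+1}$, have their shell in $I_{l,s}$. The mean of this count is at most $2\cdot4^{2^s}\le2^{-s-2}d_s$, so
$$\Pr(s\text{ is not light at }l)\le2^{-s-2}.\tag{5}$$
Let $\mathscr G_l$ be generated by the shells, signs and labels of all observations, the tables with first index below $l$, and the $X_i$ with $i<2^{l+1}$. These $\sigma$-fields increase with $l$. Given $\mathscr G_l$, the rows of $\theta_{l,s}$ not read by these $X_i$ are independent and uniform.

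Fix an estimator. Let $\mu_{n,\theta}$ be the law of $G_n$ under $P_\theta$, and let $W_l\le W$ be the distance between restrictions to $\mathscr F_l$. Put
$$\lambda_l=\sum_{s\text{ light at }l}\beta_s\sum_{k\in I_{l,s}}\alpha_k,\qquad \zeta_l=\sum_{2^l\le n<2^{l+1}}\frac{1\{W_l(\hat\mu_n,\mu_{n,\theta})\ge\lambda_l/40\}}n .$$

**Lemma 5** The variable $\zeta_l$ is $\mathscr G_{l+1}$-measurable, $0\le\zeta_l\le1$, and $\mathrm E(\zeta_l\mid\mathscr G_l)\ge1/80$.

**Proof** The restriction of $\mu_{n,\theta}$ to $\mathscr F_l$ depends only on the tables with first index $l$. This gives the measurability, and the weights $1/n$ in $\zeta_l$ have total between $1/2$ and $1$.

Fix $n\in[2^l,2^{l+1})$ and work given $\mathscr G_l$. Let $\theta'$ be a conditionally independent copy of $\theta$. Let $L_s$ be the row space of $\theta'_{l,s}$, and let $\omega_s=\sum_{k\in I_{l,s}}\alpha_k$. For a linear functional $z$ put $z_s=(zh_{l,s,j})_j$. Then $\sup_{\mathscr F_l}|zf|=\sum_s\beta_s|z_s|_\infty$. Hence
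$$\Phi(z)=\sum_{s\text{ light at }l}\beta_s\min\{\omega_s,\operatorname{dist}_\infty(z_s,L_s)\}$$
extends to a bounded 1-Lipschitz function on $\mathbf R^{\mathscr F_l}$. It vanishes $\mu_{n,\theta'}$-almost surely. So $Y=\mu_{n,\theta}\Phi$ satisfies $0\le Y\le\lambda_l$ and $Y\le W_l(\mu_{n,\theta},\mu_{n,\theta'})$. We claim that
$$\mathrm E(Y\mid\mathscr G_l)\ge\lambda_l/10 .\tag{6}$$

Fix a light $s$. Draw a fresh sample of size $n$ from $P_\theta$, and let $Z=(Z_j)$ be the vector $z_s$ of its empirical process. Let $\nu_k$ be its count in shell $k$, and put
$$\chi=\tfrac12\sum_{k\in I_{l,s}}\alpha_k\min(1,2^k\nu_k/n)\le\omega_s/2 .$$
Each $2^k\nu_k/n$ has mean $1$ and variance at most $1/2$, so $\mathrm E\chi\ge\omega_s/4$.

Let $\mathcal E$ be the event that the rows of $\theta_{l,s}$ read by the fresh sample have distinct labels, none of them read by the $X_i$, $i<2^{l+1}$. The fresh sample reads on average at most $d_s/4$ rows. Thus
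$$\Pr(\mathcal E^c)\le(d_s^2/32+d_s^2/4)/d_s^3<1/100,$$
and $\mathrm E\chi1_{\mathcal E}\ge\omega_s/5$.

Condition also on $\theta'$ and on the fresh shells, signs and labels. Suppose that $\mathcal E$ holds and $\chi>0$. The $Z_j$ are then i.i.d. and symmetric. Each is a sum of $2^s$ independent Rademacher sums, with standard deviations $\alpha_k(2^k\nu_k/n)^{1/2}$. By the Paley–Zygmund inequality, a Rademacher sum reaches half its standard deviation with probability at least $3/32$. Therefore
$$\Pr(Z_j\ge\chi)=\Pr(Z_j\le-\chi)\ge1/d_s .$$

If $|Z-v|_\infty<\chi$, the set $\{j:v_j>0\}$ contains every $j$ with $Z_j\ge\chi$ and no $j$ with $Z_j\le-\chi$. A fixed set has this property with probability at most $(1-1/d_s)^{d_s^5}$. Since $\dim L_s\le d_s^3$, Sauer's lemma shows that the vectors $v\in L_s$ produce at most $(d_s^5+1)^{d_s^3}$ sets. As $d_s\ge32$,
$$\Pr(\operatorname{dist}_\infty(Z,L_s)<\chi)\le(d_s^5+1)^{d_s^3}e^{-d_s^4}<1/2 .$$
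Removing the extra conditioning gives $\mathrm E\min\{\omega_s,\operatorname{dist}_\infty(Z,L_s)\}\ge\omega_s/10$. Summing over light $s$ proves (6).

By (6), $Y\ge\lambda_l/20$ with conditional probability at least $1/20$. Also $Y\le W_l(\hat\mu_n,\mu_{n,\theta})+W_l(\hat\mu_n,\mu_{n,\theta'})$. The two terms have the same conditional law, because $\hat\mu_n$ is $\mathscr G_l$-measurable. So the first is at least $\lambda_l/40$ with conditional probability at least $1/40$. Sum over $n$. ∎

**Proof of Theorem 1** Result 2) follows from Lemmas 1 and 3. The same lemmas give
$$\sum_n n^{-1}\mathrm ER_n^2\le C\sigma^2,\qquad R_n=W(M_n',G_n)+\mathrm E_X\|D_n-M_n\|.\tag{7}$$
Since $\Delta_n\le R_n+n^{-1/2}\max_{i\le n}F(X_i)$,
$$\sum_n\frac{\Pr(\Delta_n\ge\varepsilon)}n\le\frac4{\varepsilon^2}\sum_n\frac{\mathrm ER_n^2}n+\sum_nP\{F^2\ge n\varepsilon^2/4\}\le\frac{C\sigma^2}{\varepsilon^2}.\qquad∎$$

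**Proof of Theorem 2** For 1), use Theorem 1 and the bound $\varphi(t)\le1\{t\ge1\}+\sum_{j\ge1}\varphi(2^{1-j})1\{t\ge2^{-j}\}$. The integral condition says that $\sum4^j\varphi(2^{-j})<\infty$, so the series has finite mean.

For 2) we may replace $\varphi$ by $\min(\varphi(t),t^2)$. Indeed, if $\varphi(t)\ge t^2$ at some $t\le1/2$, then $[t,2t]$ contributes at least $3/8$ to the new integral. If such points do not accumulate at $0$, the two gauges agree near $0$. In either case the new integral diverges.

*Parameters.* We choose numbers $a_k,t_k,p_k$, $k\ge1$, in finite consecutive stages. Put $a_0=1$, and let $Z_k\sim\mathrm N(0,a_k)$, $k\ge0$, be independent. At stage $r\ge1$, let $2p>0$ be the probability that $Z_0>1$ and $-1<Z_j<0$ for all $j$ in earlier stages. Choose $t\in(0,1)$ with
$$\int_t^1\varphi(pv/16)v^{-3}\,\mathrm dv\ge2^r .$$
Give the stage $K$ indices, each with $a_k=2^{-r}/K$, $t_k=t$ and $p_k=p$. Take $K$ so large that $Ka_k^2/t^4\le2^{-r}$ and $3Ka_k^2(8/t)^4<1/2$. By Markov's inequality for fourth moments, all $|Z_k|$ of the stage are then below $t/8$ with probability greater than $1/2$. Consequently
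$$\sum_{k\ge1}a_k=1,\qquad\sum_{k\ge1}\frac{a_k^2}{t_k^4}<\infty,\qquad\sum_{k\ge1}a_k\int_{t_k}^1\varphi(p_kv/16)\frac{\mathrm dv}{v^3}=\infty .\tag{8}$$
Moreover $(Z_j)_{0\le j<k}$ lies with probability greater than $p_k$ in the open set
$$O_k=\{z_0>1,\ -1<z_j<t_k/8\text{ for }1\le j<k\}.$$

*The class.* Let $P$ be uniform on $[0,1]$. For integers $2=b_0<b_1<\cdots$, take consecutive disjoint intervals $A_k$ of length $a_k/b_k$. Let $h_k$ equal $\sqrt{b_k}$ on one half of $A_k$, $-\sqrt{b_k}$ on the other half, and $0$ elsewhere. Put
$$\mathscr F=\{h_0\}\cup\{h_0+h_k:k\ge1\},\qquad F=\max\big(1,\sup_k|h_k|\big).$$
The class is centered and $PF^2\le3$. On any $n$ points, all but at most $n$ members agree with $h_0$, so Condition 2 holds.

Let $n_0=2$ and $n_k=\lceil b_k/t_k^2\rceil$. Choose $b_k\ge2^{k+1}n_{k-1}$ inductively so large that, with probability at least $1-2^{-k}$,
$$\Pr\big((M_nh_j)_{0\le j<k}\in O_k\mid\boldsymbol X\big)\ge p_k\quad\text{for all }n\ge b_k .\tag{9}$$
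This is possible because, by Lindeberg's theorem, this vector converges conditionally in law to $(Z_j)_{0\le j<k}$ almost surely. By (8) and the Borel–Cantelli lemma, almost surely the following hold for all large $k$:

- (9) is true;
- $A_k$ contains no $X_i$ with $i\le2n_{k-1}$;
- $A_k$ contains at most one $X_i$ with $i\le2n_k$.

*The effect of one observation.* Take such a large $k$. Suppose that $X_i\in A_k$ with $b_k\le i<n_k$, and put $v=\sqrt{b_k/i}\ge t_k$. For $i\le n<2i$ the deleted observation is $X_i$, and $M_n'h_j=0$ for all $j\ge k$. Hence
$$\|M_n\|=\max\{\|M_n'\|,\ |M_nh_0+M_nh_k|\},\qquad M_nh_k=\pm\xi_i\sqrt{b_k/n}.$$
The event in (9) is conditionally independent of $\xi_i$, and on it $\|M_n'\|\le M_nh_0+v/8$. Since $\mathrm E\xi_i^+=\mathrm E\xi_i^-=1/e$,
$$\mathrm E_X\|M_n\|-\mathrm E_X\|M_n'\|\ge p_kv\Big(\frac1{e\sqrt2}-\frac18\Big)\ge\frac{p_kv}8 .$$
Put $\Gamma_n=|\mathrm E_X\|D_n\|-\mathrm E\|G_n\||$. The left side above is at most $\Gamma_n+R_n$, so $\varphi(\Gamma_n)+R_n^2\ge\varphi(p_kv/16)$.

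The ranges $[i,2i)$ for different $k$ are disjoint, and each has $\sum1/n\ge1/2$. By (7), it now suffices to show that
$$\sum_k\ \sum_{b_k\le i<n_k}1\{X_i\in A_k\}\,\varphi\big(p_k\sqrt{b_k/i}\,/16\big)=\infty\quad\text{a.s.}$$
The terms are independent and lie in $[0,1]$. Comparison with an integral shows that their means sum to at least twice the last series in (8). So the series diverges almost surely. Finally, $\Gamma_n\le\Delta_n$. ∎

**Proof of Theorem 3** Result 1) follows from Theorem 1.

For 2), choose $t_r\le2^{-r}$ with $\varphi(t_r)\ge2^rt_r^2$. Let the sequence $(\alpha_k)$ list each value $40t_r$ exactly $\lceil2^{-r}t_r^{-2}\rceil$ times. Then $\sum\alpha_k^2<\infty$ and $\sum\varphi(\alpha_k/40)=\infty$. Take $\beta_0=1$ and $\beta_s=0$ for $s\ge1$. Each $\mathscr F_l$ now has $2d_0^5$ members, all supported on shell $l-1$. The class has at most $1+2d_0^5n$ restrictions to any $n$ points, so Condition 2 holds.

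Let $\iota_l$ be the indicator that $0$ is light at $l$, so that $\lambda_l=\iota_l\alpha_{l-1}$. We claim that for any constants $w_l\in[0,1]$ with $\sum w_l=\infty$,
$$\sum_lw_l\iota_l\zeta_l=\infty\quad\text{a.s.}\tag{10}$$
By (5) and Markov's inequality, each partial sum of $\sum w_l\iota_l$ is at least half that of $\sum w_l$ with probability at least $1/2$. So $\sum w_l\iota_l$ diverges with positive probability. Changing finitely many shells changes only finitely many $\iota_l$. By Kolmogorov's zero–one law, the divergence is almost sure.

By Lévy's extension of the Borel–Cantelli lemma, a series of adapted $[0,1]$-valued terms diverges almost surely when the series of conditional means does. Lemma 5 thus gives (10). With $w_l=\varphi(\alpha_{l-1}/40)$, the sum in (10) is at most $\sum\varphi(\hat\Delta_n)/n$. Fubini's theorem supplies the required $P_\theta$. ∎

**Proof of Theorem 4** Let $2\beta_s$ be the length of the interval $\{u\in(0,1]:H(u)\ge40\cdot2^s\}$. If $\beta_s>u/2$, then $40\cdot2^s\le H(u)$. So Lemma 4 gives the stated entropy bound. Also
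$$\sum_s2^s\beta_s\ge\frac1{160}\int_{\{H\ge40\}}H(u)\,\mathrm du=\infty .$$
Put $K_0=1$ and choose integers $K_r\ge8K_{r-1}$ with
$$\sum_{s\ge r,\ 2^{s+1}\le K_r}2^s\beta_s\ge4^r .$$
Let $\alpha_k=2^{-r}K_r^{-1/2}$ for $K_r<k\le3K_r$, $r\ge1$, and $\alpha_k=2^{-k}$ for the remaining $k$. Then $\sum\alpha_k^2<\infty$. Set $\varepsilon_r=2^rK_r^{-1/2}/40$, which tends to $0$.

Consider the $K_r$ integers $l\in(2K_r,3K_r]$. Call $l$ exceptional if some $s\ge r$ with $2^{s+1}\le K_r$ is not light at $l$. For every other such $l$ we have $\lambda_l\ge40\varepsilon_r$. By (5), the probability that more than $K_r/320$ of them are exceptional is at most $160\cdot2^{-r}$.

By Lemma 5 and Chebyshev's inequality for martingales, the sum of $\zeta_l$ over this range is below $K_r/160$ with probability at most $160^2/K_r$. Both probability bounds are summable in $r$. Hence almost surely, for all large $r$,
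$$\varepsilon_r^2\sum_n\frac{1\{\hat\Delta_n\ge\varepsilon_r\}}n\ge\frac{\varepsilon_r^2K_r}{320}=\frac{4^r}{320\cdot40^2}.$$
Fubini's theorem again supplies $P_\theta$. ∎

**Remark** Let $\eta_n>0$ tend to $0$. Under Conditions 1 and 2, the form of Theorem 1 is forced in two ways.

First, no estimator has $\eta_n$ as a universal rate. In the proof of Theorem 3, choose instead a square summable $(\alpha_k)$ with $\alpha_{l-1}\ge40\sup_{n\ge2^l}\eta_n$ for $l$ in a sparse infinite set. Let $w_l$ be the indicator of this set. Then (10) gives a $P_\theta$ under which $\hat\Delta_n\ge\eta_n$ infinitely often, almost surely.

Second, $G_n$ cannot be replaced by its limit, the $P$-bridge $B_P$. Choose increasing integers $n_k$ with $\eta_n\le2^{-k-1}$ for $n\ge n_k$. Take $\mathscr F=\{h_k:k\ge1\}$, with $P$ and $h_k$ as in the proof of Theorem 2, but with $a_k=4^{-k}$ and $b_k=n_{k+1}$. Almost surely, for large $k$, no $X_i$ with $i\le n_{k+1}$ lies in $A_k$. For $n_k\le n<n_{k+1}$ we then have $D_nh_k=0$, while $\mathrm E|B_Ph_k|=\sqrt{2/\pi}\,2^{-k}$. So $W(D_n,B_P)>\eta_n$ for all large $n$, almost surely.
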